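# ReFrame: Refined Eigenframes for Warm-Started Matrix Roots in a Constant Number of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and KrADagrad repeatedly take a fractional power of an ill-conditioned matrix that changes only slightly between steps. Standard multiplication-based iterations restart each time and use on the order of $\log\kappa$ products, where $\kappa$ is the condition number. Refining the previous eigenvectors is cheaper, but its guarantees depend on eigenvalue gaps. We replace the eigenbasis by an *eigenframe*, a redundant family of $O(n)$ approximate eigenvectors. We prove that its residual can be halved with a constant number of matrix products and about $n^2$ other operations, whatever the dimension and the gaps. Consequently, after a relative change $\delta$, any power $B^\alpha$ with $|\alpha|\le1$ can be restored to a small relative error $\epsilon$ with $O(1+\delta\log\log\kappa+\log_+(\delta/\epsilon))$ products. This is constant when $\delta=O(1/\log\log\kappa)$ and $\epsilon$ is a fixed fraction of $\delta$. The same algorithm diagonalizes a symmetric matrix stably with $O(\log(n/\epsilon))$ products.

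## 1 Introduction

Matrix preconditioners let an optimizer rescale gradients in a basis learned from the data. Shampoo (Gupta et al., 2018) does so through inverse roots of accumulated gradient statistics. Computing these roots is its main overhead, so implementations often keep a stale root for many steps (Anil et al., 2020; Modoranu et al., 2026).

Mei et al. (2023) designed KrADagrad for hardware that is fast at low-precision matrix products. Their discussion of matrix roots identifies a basic obstacle. Consecutive statistics are close, yet the Newton–Schulz iteration offers no evident way to reuse the previous answer. They give a warm start for the coupled Newton iteration, but observe that it may diverge because the old root and the new statistic do not commute.

Keeping an eigendecomposition would remove this obstacle, since corrections to a root are entrywise in the eigenbasis. The difficulty then moves to the eigenvectors. Within a cluster of eigenvalues, a tiny change can rotate them completely, and the cluster may have dimension comparable to $n$.

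Our approach never separates nearby eigenvalues. We keep more than $n$ vectors, each labeled by an approximate eigenvalue, and ask only that they form a well-conditioned spanning family. A resolvent filter splits every vector into $O(q)$ vectors and divides the residual by a factor of order $q$. A random projection restores the number of vectors and multiplies the residual by only $O(\sqrt q)$. For a large constant $q$, the two steps together contract the residual. The old vectors also serve as the preconditioner that makes the filter cheap.

We make three contributions:

1. We give a refinement step for the symmetric eigenproblem that gains one bit in $O(1)$ products, with no dependence on dimension or gaps.
2. We use it to warm start all fractional powers, and to diagonalize in $O(\log(n/\epsilon))$ products.
3. We show that its precision requirement has the same dependence on $\kappa$ as storing the input.

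The results are asymptotic. Our constants are very large, and we make no claim of a practical speedup.

Section 2 sets up the problem and reviews earlier work. Section 3 presents the algorithm and its guarantees, Section 4 treats precision and cost, and Section 5 concludes. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the Loewner order, and $\log_+x=\max(0,\log x)$. The matrix $B\in\mathbb R^{n\times n}$ is symmetric with spectrum in $[1,\kappa]$, and

$$\ell=1+\log\log(16\kappa).$$

The Thompson distance $d(B,B')$ is the least $\delta$ such that $e^{-\delta}B\preceq B'\preceq e^\delta B$.

A **round** is one product of two real or complex matrices with dimensions $O(n)$, together with $O(n^2+n\,\mathrm{polylog}(n/\zeta))$ scalar operations. These include comparisons, elementary functions and Gaussian sampling. Here $\zeta$ is the failure probability allowed for one refinement step. Thus rounds count sequential calls to a matrix multiplier. Arithmetic is exact until Section 4.

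### 2.2 Matrix roots in preconditioned optimization

Shampoo updates a statistic by $B'=\beta B+GG^\top$, with $0<\beta\le1$, and applies $(B')^{-1/4}$. KrADagrad and the tensor versions of both methods use other exponents in $[-1,1]$. For this update,

$$d(B,B')\le\log(1/\beta)+\log\bigl(1+\|B^{-1/2}G\|^2\bigr).$$

We measure an approximation $X$ of $B^\alpha$ by

$$e(X)=\|B^{-\alpha/2}XB^{-\alpha/2}-I\|.$$

For symmetric $X$, this is the relative error in the Loewner order, which is the order used in domination arguments. A stale root has error $O(\delta)$ after a change of size $\delta$. A warm start must remove most of that error and also renew whatever auxiliary information it uses.

### 2.3 Related work

**Product-based iterations.** Newton–Schulz and coupled Newton iterations (Higham, 2008) use order $\log\kappa$ products in the worst case. Recent work improves their scaling, coefficients and implementation (Modoranu et al., 2026; Yang et al., 2026; Topollai and Choromanska, 2026). These iterations evaluate a polynomial of the new matrix from scratch.

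**Refinement and updating.** Ogita and Aishima (2018, 2019) refine an eigenbasis using products and entrywise division by eigenvalue differences. They require separation, or solve further eigenproblems within clusters. Gao et al. (2026) refine a square root starting from a low-precision Schur decomposition. SOAP (Vyas et al., 2024) updates its basis by subspace iteration, whose rate depends on gaps. Beckermann et al. (2021) and Shmueli et al. (2022) treat updates of low rank. We allow any rank and any spectrum.

**Spectral bisection.** Fast stable eigensolvers split the spectrum recursively (Nakatsukasa and Higham, 2013; Banks et al., 2023; Shah, 2025). Shah's method uses $O(\log(n/\epsilon))$ sequential products on each of logarithmically many levels. Our diagonalization bound improves the number of sequential products, although not the total flop count. Keller-Gehrig (1985) obtains the characteristic polynomial by logarithmically many squarings, but works in exact arithmetic.

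**Randomized filters.** Applying spectral filters to random vectors is an established idea (Polizzi, 2009; Lin, 2017; Ben-Or and Eldar, 2018). We also use the Fourier method for Sylvester equations (Bhatia et al., 1983). Our contribution is a cycle of splitting and compression that reproduces its own preconditioner at constant cost.

## 3 ReFrame

We build the algorithm from four pieces:

1. A redundant substitute for an eigenbasis.
2. A solver for shifted systems that uses this substitute.
3. A splitting step that trades width for accuracy.
4. A compression step that recovers the width.

Fix

$$q=2^{36},\qquad b=1600^2q,\qquad m_0=404b^2.$$

We work with $0<\epsilon\le c/\ell$, where the absolute constant $c>0$ is chosen last, and put $h=\epsilon/q$. The symbol $o(1)$ denotes a quantity bounded in absolute value by $C\epsilon\ell$, with $C$ absolute and independent of $c$.

### 3.1 Eigenframes

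Let $D=\operatorname{diag}(d_1,\dots,d_m)\succ0$. We call $d_j$ the *label* of column $j$. For $Y,R\in\mathbb C^{n\times m}$, define

$$Y^\pm=B^{\pm1/2}YD^{\mp1/2},\qquad \|R\|_\circ=\|B^{-1/2}RD^{-1/2}\|,$$

$$\rho(Y)=\|BY-YD\|_\circ=\|Y^+-Y^-\|,\qquad \Delta Y=(\log B)Y-Y\log D.$$

An **$\epsilon$-frame** for $B$, of width $m$, is a real matrix $V\in\mathbb R^{n\times m}$ with labels in $[1/2,2\kappa]$ such that

$$\|VV^\top-I\|\le\tfrac1{10},\qquad \rho(V)\le\epsilon.$$

A shift $w=e^{s+i\theta}$ is *admissible* if $|s|\le40\epsilon$ and $h\le\theta\le10\epsilon$.

**Lemma 3.1.** *The following hold whenever the spectra of $B$ and $D$ lie in $[1/4,4\kappa]$. The first holds for all positive definite $B,D$.*

- **(P1)** *For $|\alpha|\le1$,*
$$\|B^{\alpha/2}YD^{-\alpha/2}-B^{-\alpha/2}YD^{\alpha/2}\|\le|\alpha|\rho(Y),\qquad \|\Delta Y\|\le\rho(Y).$$
- **(P2)** $\|Y^\pm-Y\|\le\ell\rho(Y)$.
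- **(P3)** *If $w$ is admissible and $BY-wYD=R$, then*
$$\max(\|Y\|,\|Y^\pm\|)\le(1+o(1))\frac{\|R\|_\circ}{\theta},\qquad \rho(Y)=O(\|R\|_\circ).$$

Property (P1) is a known Heinz-type inequality (Bhatia, 2007, Chapter 5). Property (P2) is a version of the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). It is the only source of dependence on $\kappa$ in our round counts.

### 3.2 The old frame as a solver

Given a right-hand side $R$, form

$$T_{ij}=\frac{(V^\top R)_{ij}}{d_i-wd_j},\qquad Y=VT. \tag{1}$$

If $V$ were an exact eigenbasis, this would solve $BY-wYD=R$. For a frame it is a good preconditioner. Two products treat all columns at once, although every column has its own shift.

**Lemma 3.2.** *Given an $\epsilon$-frame, an admissible $w$, and $0<\eta<1/2$, one can compute $Y$ with*

$$\|R-(BY-wYD)\|_\circ\le\eta\|R\|_\circ$$

*in $O(\log(1/\eta))$ rounds.*

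### 3.3 Splitting

For each $s\in h\mathbb Z$ with $|s|\le40\epsilon$, solve

$$BY_s-e^{s+ih}Y_sD=e^{s+ih}VD \tag{2}$$

to a sufficiently small constant relative residual. Set

$$W_s=h\sqrt{2/\pi}\,\operatorname{Im}Y_s,$$

with labels $e^sD$. Place these blocks side by side to form $W$. Then round the logarithm of each label to the nearest multiple of $h$.

**Lemma 3.3.** *Starting from an $\epsilon$-frame of width $m$, this takes $O(1)$ rounds when $m=O(n)$. The matrix $W$ has width at most $81qm$, its $n$ singular values lie in $[3/4,5/4]$, and $\rho(W)\le4h$.*

### 3.4 Compression

Let $W^{(j)}$ consist of the $m_j$ columns with label $e^{hj}$. Put

$$p_j=\lfloor b^2\|W^{(j)}\|_F^2\rfloor,\qquad n_j=\left\lceil100p_j+\frac{m_j}{200q}\right\rceil.$$

Replace $W^{(j)}$ by $W^{(j)}\Omega_j$, keeping its label. Choose $\Omega_j$ by the first rule that applies.

1. **Discard.** If $p_j=0$ or the label is outside $[1/2,2\kappa]$, remove the group.
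2. **Large groups.** If $n_j\ge200\log(6b^2n/\zeta)$, take $\Omega_j\in\mathbb R^{m_j\times n_j}$ with independent $\mathcal N(0,1/n_j)$ entries.
3. **Small groups.** Here $m_j=O(\log(n/\zeta))$. Apply Jacobi rotations to $W^{(j)\top}W^{(j)}$ until its off-diagonal part has norm at most $b^{-2}/2$. Let $\Omega_j$ contain the resulting basis vectors whose diagonal entries exceed $b^{-2}$.

Write the result as $U=W\Omega$, with $\Omega$ block diagonal.

**Lemma 3.4.** *For $W$ as in Lemma 3.3, compression takes $O(1)$ rounds and leaves at most $m/2+202b^2n$ columns. With probability at least $1-\zeta$, the $n$ singular values of $U$ lie in $[0.4,1.6]$ and*

$$\rho(U)\le64\epsilon/\sqrt q.$$

### 3.5 Halving the residual

> **Algorithm 1: ReFrame**
>
> **Input:** $B$, a bound $\epsilon$, and an $\epsilon$-frame $(V,D)$.
>
> 1. Split $V$ into $W$, solving (2) by Lemma 3.2.
> 2. Compress $W$ to $U$.
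> 3. Set $V\leftarrow U/1.6$, with the labels of $U$.
> 4. Repeat five times: $V\leftarrow(3V-VV^\top V)/2$.

**Theorem 3.5.** *There is an absolute $c>0$ with the following property. Given $\epsilon\le c/\ell$ and an $\epsilon$-frame of width at most $m_0n$, Algorithm 1 uses $O(1)$ rounds. With probability at least $1-\zeta$, it returns an $(\epsilon/2)$-frame of width at most $m_0n$.*

The guarantee holds for every valid input, and each call uses fresh randomness. Later matrices may therefore depend on earlier outputs, as they do in training. The results below hold unless a call fails. Over $K$ calls, that has probability at most $K\zeta$.

### 3.6 Warm-started roots

Fix $\alpha\in[-1,1]$. An **$\epsilon$-state** for $B$ consists of an $\epsilon$-frame of width at most $m_0n$ and a symmetric $X$ with $e(X)\le2\epsilon$. For $B=I$, take $V=D=X=I$.

When the matrix changes, we first refine the frame. We then correct the previous root by repeating

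$$X\leftarrow X+(VD^\alpha-XV)V^\top,\qquad X\leftarrow\tfrac12(X+X^\top). \tag{3}$$

**Theorem 3.6.** *Let $B,B'$ have spectra in $[1,\kappa]$, and let $\epsilon\le c/(4\ell)$. Given a bound $\delta\ge d(B,B')$ and an $\epsilon$-state for $B$, one can compute an $\epsilon$-state for $B'$ in*

$$O\bigl(1+\delta\ell+\log_+(\delta/\epsilon)\bigr)$$

*rounds. In particular, if $\delta=O(1/\ell)$ and $\epsilon$ is a fixed fraction of $\delta$, each update takes $O(1)$ rounds.*

The count includes renewing the frame, so the update can be repeated without a restart. No commutativity is required, and one frame serves every exponent.

### 3.7 The symmetric eigenproblem

For normwise errors, the dependence on conditioning disappears entirely.

**Corollary 3.7.** *Let $A$ be real symmetric with $\|A\|\le1$, and let $0<\epsilon<1/2$.*

*(a) In $O(\log(1/\epsilon))$ rounds one can compute $V$ of width $O(n)$ and a diagonal $\Lambda$ such that*

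$$\|VV^\top-I\|\le\tfrac1{10},\qquad \|AV-V\Lambda\|\le\epsilon.$$

*After a symmetric change of norm at most $\delta$ that preserves $\|A\|\le1$, these bounds can be restored in $O(1+\log_+(\delta/\epsilon))$ rounds.*

*(b) Fix $0<a<1$. If $f:\mathbb R\to\mathbb R$ satisfies $|f(x)-f(y)|\le|x-y|^a$, then $f(A)$ can be computed within $\epsilon$ using $O_a(\log(1/\epsilon))$ rounds and $O(n)$ evaluations of $f$.*

*(c) With an additional failure probability $\zeta$, $O(\log(n/(\epsilon\zeta)))$ rounds give a square $Q$ and a diagonal $\Lambda$ such that*

$$\|Q^\top Q-I\|\le\epsilon,\qquad \|A-Q\Lambda Q^\top\|\le\epsilon.$$

## 4 Implementation

### 4.1 Precision

The algorithm accesses $B$ only through products $BY$. It can therefore use a factor of $B$, as in square-root filtering (Kaminski et al., 1971). We assume conventional floating-point multiplication with unit roundoff $u$, without overflow or underflow.

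**Proposition 4.1.** *There is an absolute $C$ such that Theorem 3.5, and Theorem 3.6 for $|\alpha|\le1/2$, remain valid when*

$$u\le\frac{\epsilon}{Cn^C\kappa}.$$

*If each matrix is supplied as $FF^\top$ with $F$ of size $n\times O(n)$, and is applied as $F(F^\top Y)$, it suffices that*

$$u\le\frac{\epsilon}{Cn^C\sqrt\kappa}.$$

These powers of $\kappa$ match the sensitivity of the input. A normwise relative perturbation $u$ can change the smallest eigenvalue by a relative amount of order $u\kappa$ when applied to $B$, and $u\sqrt\kappa$ when applied to $F$. In particular, the diagonalization in Corollary 3.7(c) needs only $O(\log(n/(\epsilon\zeta)))$ bits.

### 4.2 Compute and memory costs

Every method in Table 1 stores $O(n^2)$ numbers.

**Table 1.** Sequential matrix products.

| Task | Standard method | ReFrame |
|---|---|---|
| Root after a change $\delta=O(1/\ell)$, with $\epsilon\asymp\delta$ | Order $\log\kappa$, by restarting | $O(1)$ |
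| Halving an eigenvector residual | Needs gaps or cluster eigensolves | $O(1)$, for frames |
| Stable diagonalization | $O(\log(n/\epsilon))$ per bisection level | $O(\log(n/\epsilon))$ in total |

## 5 Conclusion

A constant factor of redundancy makes approximate eigenvectors refinable at constant cost per bit, regardless of gaps. This gives accurate, repeatable warm starts for the matrix roots used by preconditioned optimizers.

Two questions remain. We do not know whether the term $\delta\ell$ in Theorem 3.6 can be reduced to $\delta$. It also remains to find a version with constants small enough for use in training.

## Appendix A: Properties

In an eigenbasis of $B$, the map $\Delta$ multiplies entry $(i,j)$ by $x=\log(\lambda_i(B)/d_j)$. Let $f(\Delta)$ multiply that entry by $f(x)$. Then $Y^\pm=e^{\pm\Delta/2}Y$, and

$$e^{it\Delta}Y=B^{it}YD^{-it}$$

has the same norm as $Y$. Hence, if $f(x)=\int e^{itx}\,d\mu(t)$, the norm of $f(\Delta)$ is at most the total variation of $\mu$.

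We use three classical integrals, for $0<\theta,a<\pi$:

$$g_\theta(x):=\frac1{2\sinh((x-i\theta)/2)}=i\int_{\mathbb R}\frac{e^{\theta t}}{1+e^{2\pi t}}e^{itx}\,dt, \tag{4}$$

$$\frac{\sin a}{\cosh x+\cos a}=\int_{\mathbb R}\frac{\sinh at}{\sinh\pi t}e^{itx}\,dt, \tag{5}$$

$$\tanh(x/4)=\int_0^\infty\frac{4\sin tx}{\sinh2\pi t}\,dt. \tag{6}$$

**Proof of (P1).** Let $0<\alpha<1$. By (5) and Fourier inversion, $\sinh(\alpha x/2)/\sinh(x/2)$ is the Fourier transform of a positive measure. Its mass is the value at zero, namely $\alpha$. Apply this multiplier to $Y^+-Y^-$. The other values of $\alpha$ follow by symmetry and continuity. Dividing by $\alpha$ and letting $\alpha\to0$ gives the bound on $\Delta Y$.

**Proof of (P2).** Put $L=\log(16\kappa)$. The spectra of $\log B$ and $\log D$ lie in a common interval of length $L$. Subtracting its midpoint from both shows that $\|\Delta\|\le L$. Thus $\|\sin(t\Delta)\|\le\min(1,tL)$, and (6) gives

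$$\|\tanh(\Delta/4)\|\le\frac2\pi(1+\log L)+0.01.$$

The claim follows from

$$Y^\pm-Y=\tfrac12\bigl(\tanh(\Delta/4)\pm1\bigr)(Y^+-Y^-).$$

**Proof of (P3).** Let $\widetilde R=B^{-1/2}RD^{-1/2}=Y^+-wY^-$. Then $Y=w^{-1/2}g_\theta(\Delta-s)\widetilde R$. The positive kernel in (4) has mass $1/(2\sin(\theta/2))$, so

$$\|Y\|\le(1+o(1))\|R\|_\circ/\theta.$$

Since $Y^+-Y^-=\widetilde R+(w-1)Y^-$, (P2) gives

$$\rho(Y)\le\|R\|_\circ+|w-1|\bigl(\|Y\|+\ell\rho(Y)\bigr).$$

Here $|w-1|\ell=o(1)$ and $|w-1|/\theta=O(1)$. Therefore $\rho(Y)=O(\|R\|_\circ)$. Another use of (P2), with $\ell\theta=o(1)$, gives the bound on $Y^\pm$. ∎

## Appendix B: Deferred proofs

### B.1 Proof of Lemma 3.2

By (P2), an $\epsilon$-frame satisfies

$$\|V^\pm\|\le1.05+o(1),\qquad \|V^\pm(V^\mp)^\top-I\|\le0.1+o(1). \tag{7}$$

First consider $w_0=e^{s+i\theta_0}$ with $\theta_0=10\epsilon$. Formula (1) with this shift gives $DT-w_0TD=V^\top R$, and therefore

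$$BY-w_0YD=VV^\top R+(BV-VD)T.$$

Multiplying by $B^{-1/2}$ on the left and $D^{-1/2}$ on the right turns the right side into

$$V^-(V^+)^\top\widetilde R+(V^+-V^-)D^{1/2}TD^{-1/2}. \tag{8}$$

Apply (P3) to the equation for $T$, with $D$ in place of $B$. Its normalized right side is $(V^+)^\top\widetilde R$, so

$$\|D^{1/2}TD^{-1/2}\|\le\frac{1.05+o(1)}{10\epsilon}\|R\|_\circ.$$

By (7) and (8), the relative residual is at most $0.205+o(1)\le1/4$. Repeating (1) on the residual thus solves the equation for $w_0$ at a geometric rate.

For general admissible $w=e^{s+i\theta}$, put $\nu=\theta/\theta_0\in[1/(10q),1]$. Solve the equation for $w_0$ to relative residual $\nu/4$, in $O(1)$ rounds. By (P3), the result satisfies

$$\|YD\|_\circ=\|Y^-\|\le(1+\nu/4+o(1))\|R\|_\circ/\theta_0.$$

Also $|w-w_0|\le(1+o(1))(1-\nu)\theta_0$. The relative residual of $Y$ in the equation for $w$ is therefore at most

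$$\nu/4+(1-\nu)(1+\nu/4)+o(1)\le1-\nu/4.$$

This is an absolute constant below one. Repeat on the residual. ∎

### B.2 Proof of Lemma 3.3

**A Parseval estimate.** For a function $k$ with $|k(t)|\le e^{-h|t|}$, let $\Phi_k(Y)$ be the infinite block row with blocks

$$\frac h{\sqrt{2\pi}}\int k(t)e^{-ist}B^{it}YD^{-it}\,dt,\qquad s\in h\mathbb Z.$$

If $k$ is supported in an interval of length $2\pi/h$, Parseval's identity gives

$$\Phi_k(Y)\Phi_k(Y)^*=h\int|k(t)|^2B^{it}YY^*B^{-it}\,dt. \tag{9}$$

For general $k$, cut the line at the odd multiples of $\pi/h$. The central piece contributes norm at most $\|Y\|$. The other pieces together contribute at most

$$\sqrt2\sum_{j\ge1}e^{-(2j-1)\pi}\|Y\|\le0.062\|Y\|. \tag{10}$$

In particular, $\|\Phi_k(Y)\|\le1.062\|Y\|$.

**Exact solutions for all shifts.** The solution of (2) is $Y_s=(e^{\Delta-s-ih}-1)^{-1}V$. Since $B$ and $V$ are real,

$$W_s=\frac h{\sqrt{2\pi}}\varphi(\Delta-s)V,\qquad \varphi(x)=\frac{\sin h}{\cosh x-\cos h}.$$

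By (5), the row of all these blocks is $\Phi_{k_0}(V)$, where

$$k_0(t)=\frac{\sinh((\pi-h)t)}{\sinh\pi t},\qquad (1-h/\pi)e^{-h|t|}\le k_0(t)\le e^{-h|t|}.$$

Its norm is at most $1.12$. By (9) and (10), its least singular value is at least

$$(1-h/\pi)\sqrt{0.9(1-e^{-2\pi})}-0.062\sqrt{1.1}\ge0.87.$$

With labels $e^sD$, the normalized residual of $W_s$ is $2\sinh((\Delta-s)/2)W_s$. Direct calculation gives

$$2\sinh(x/2)\varphi(x)=4\sin(h/2)\operatorname{Re}g_h(x).$$

The kernel of $g_h$ in (4) is bounded by $e^{-h|t|}$. The full row of residuals therefore has norm at most $2h\cdot1.12\le2.3h$.

**Truncation.** Write $sW_s=\Delta W_s-(\Delta-s)W_s$. The first terms form the row $\Phi_{k_0}(\Delta V)$, whose norm is at most $1.062\epsilon$ by (P1). The second terms form a row of norm at most $2.3h$, by (P1) applied to finite subrows with their new labels. Thus

$$\|[sW_s]_s\|\le3.4\epsilon.$$

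The blocks with $|s|>40\epsilon$ consequently have joint norm at most $0.085$. Removing them leaves $80q+1\le81q$ blocks and singular values in $[0.78,1.12]$. It does not increase the residual.

**Inexact solutions.** The right side of (2) has $\|\cdot\|_\circ\le2$. Suppose it is solved to relative residual $\eta$. By (P3), with labels $e^sD$ and shift $e^{ih}$, the error in $W_s$ has norm $O(\eta)$ and residual $O(\eta h)$. There are only constantly many blocks. A small constant $\eta$ therefore gives singular values in $[0.77,1.13]$ and $\rho(W)\le2.4h$.

**Rounding the labels.** This multiplies the label matrix by $e^S$, with $S$ diagonal and $\|S\|\le h/2$. The new normalized residual is

$$(W^+-W^-)e^{-S/2}-2W^-\sinh(S/2).$$

By (P2), its norm is at most $(2.4+0.57+o(1))h\le4h$. Lemma 3.2 gives the round count. ∎

### B.3 Proof of Lemma 3.4

**Localization.** For $a\in\mathbb Z$, let $E_a$ be the spectral projector of $h^{-1}\log B$ onto $[a-\frac12,a+\frac12)$. Put

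$$H=\sum_aaE_a,\qquad N_j=\sum_{|a-j|\le b}E_a.$$

Let $J$ be diagonal, with entry $j$ for each column of label $e^{hj}$. By (P1),

$$\|HW-WJ\|\le\rho(W)/h+\|W\|/2\le5.$$

Define $W_{\rm near}=[N_jW^{(j)}]_j$ and $W_{\rm far}=W-W_{\rm near}$. Let $\psi$ be the $L^2$ function with Fourier series $\sum_{|r|>b}e^{-irt}/r$. Comparing blocks gives

$$W_{\rm far}=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(t)e^{itH}(HW-WJ)e^{-itJ}\,dt.$$

Cauchy–Schwarz and Parseval yield

$$\|W_{\rm far}\|\le5\sqrt{2/b}. \tag{11}$$

**Reduction to low-rank groups.** Define a projector $\Pi_j$ on the columns of each group:

- For a discarded group, $\Pi_j=0$.
- For a large group, $\Pi_j$ projects onto the right singular vectors of $W^{(j)}$ with singular value above $1/b$.
- For a small group, $\Pi_j=\Omega_j\Omega_j^\top$.

The algorithm does not compute $\Pi_j$ for large groups. In every case $\operatorname{rank}\Pi_j\le p_j$, by the trace of the Gram matrix.

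A label outside $[1/2,2\kappa]$ has $N_j=0$, since $(b+1)h=o(1)$. Every other group satisfies $\|W^{(j)}(I-\Pi_j)\|^2\le2b^{-2}$. With $\Pi=\bigoplus_j\Pi_j$, we obtain

$$W_{\rm near}(I-\Pi)W_{\rm near}^\top\preceq2b^{-2}\sum_jN_j\preceq\frac6bI.$$

Together with (11), this gives

$$\|W(I-\Pi)\|\le10/\sqrt b. \tag{12}$$

**The random projection.** We use the standard Gaussian bounds (Davidson and Szarek, 2001). An $r\times N$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt r+t$, except with probability $e^{-t^2/2}$. If $r\le N$, its least singular value is at least $\sqrt N-\sqrt r-t$, with the same exceptional probability.

For each large group take $t=\sqrt{n_j}/10$. Since $n_j\ge100p_j$ and $n_j\ge m_j/(200q)$,

$$0.64\,\Pi_j\preceq\Pi_j\Omega_j\Omega_j^\top\Pi_j\preceq1.44\,\Pi_j,\qquad \|\Omega_j\|\le16\sqrt q, \tag{13}$$

except with probability $3e^{-n_j/200}$. Small groups satisfy (13) automatically. The number of retained groups is at most

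$$\sum_jp_j\le b^2\|W\|_F^2\le2b^2n.$$

So (13) holds for all groups with probability at least $1-\zeta$.

Write $U=W\Pi\Omega+W(I-\Pi)\Omega$. By (12) and (13), the second term has norm at most $160\sqrt{q/b}=0.1$. The first has singular values between $0.8(0.75-10/\sqrt b)$ and $1.5$. This proves the singular value bounds.

Because $\Omega$ mixes only columns with equal labels, $U^\pm=W^\pm\Omega$. Hence

$$\rho(U)\le4h\cdot16\sqrt q=64\epsilon/\sqrt q.$$

**Width and cost.** The width is at most

$$101\sum_jp_j+\frac{81qm}{200q}\le202b^2n+\frac m2.$$

All Gram matrices are blocks of the single product $W^\top W$. A Jacobi rotation on the largest off-diagonal entry multiplies the squared off-diagonal Frobenius norm by at most $1-2/m_j^2$. A small group therefore takes time polynomial in $m_j$, and all small groups take $n\,\mathrm{polylog}(n/\zeta)$ operations. Finally, $W\Omega$ is one product. ∎

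### B.4 Proof of Theorem 3.5

After compression, the width is at most $m_0n/2+202b^2n=m_0n$, and the labels lie in $[1/2,2\kappa]$.

The singular values of $U/1.6$ lie in $[1/4,1]$. Five applications of $x\mapsto x(3-x^2)/2$ move them into $[0.98,1]$. This gives the required bound on $VV^\top-I$.

To control the residual during these steps, use

$$(VV^\top V)^\pm=V^\pm(V^\mp)^\top V^\pm.$$

Telescoping the difference gives $\rho(VV^\top V)\le3\max_\pm\|V^\pm\|^2\rho(V)$. By (P2), $\|V^\pm\|\le1+o(1)$ throughout, so each step multiplies $\rho$ by at most four. The final residual is at most

$$4^5\cdot40\epsilon/\sqrt q<\epsilon/4.$$

Lemmas 3.3 and 3.4 give the cost and the success probability. ∎

### B.5 Proof of Theorem 3.6

**Correcting the root.** Suppose $(V,D)$ is an $\epsilon$-frame for the current matrix $B$. Before symmetrization, (3) gives

$$X_{\rm new}-B^\alpha=(X-B^\alpha)(I-VV^\top)+(VD^\alpha-B^\alpha V)V^\top.$$

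Apply the three-lines theorem to $B^zVD^{-z}$ and $B^z(I-VV^\top)B^{-z}$ on $|\operatorname{Re}z|\le1/2$. Their norms are constant on vertical lines. By (7),

$$\|B^{-\alpha/2}VD^{\alpha/2}\|\le1.05+o(1),\qquad \|B^{\alpha/2}(I-VV^\top)B^{-\alpha/2}\|\le0.1+o(1).$$

Combining these with (P1) yields

$$e(X_{\rm new})\le\tfrac15e(X)+1.2\epsilon. \tag{14}$$

Symmetrization does not increase $e$. The fixed point of (14) is $1.5\epsilon$. Thus $O(1+\log_+(e(X)/\epsilon))$ steps reach error $2\epsilon$.

**A small change.** Put $\gamma=c/(4\ell)$ and suppose $\delta\le\gamma$. From $B'V-VD=(BV-VD)+(B'-B)V$, the residual for $B'$ is at most

$$e^{\delta/2}\bigl(\epsilon+(e^\delta-1)\|V^+\|\bigr)\le2(\epsilon+\delta)\le c/\ell.$$

Theorem 3.5 restores an $\epsilon$-frame in $O(1+\log_+(\delta/\epsilon))$ rounds.

The Loewner–Heinz inequality gives $d(B^\alpha,(B')^\alpha)\le\delta$. The old root therefore has error at most $3(\epsilon+\delta)$ for $B'$. By (14), it is corrected at the same cost.

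**A large change.** Let $B_t=(1-t)B+tB'$, whose spectrum also lies in $[1,\kappa]$. The matrices $B^{-1/2}B_tB^{-1/2}$ commute and have eigenvalues $1+t(\mu-1)$, with $\mu\in[e^{-\delta},e^\delta]$. The logarithmic derivative of this expression increases with $\mu$ and vanishes at $\mu=1$. Hence, for $t<t'$,

$$d(B_t,B_{t'})\le\chi(t')-\chi(t),\qquad \chi(t)=\log\frac{1+t(e^\delta-1)}{1+t(e^{-\delta}-1)}.$$

Since $\chi(1)-\chi(0)=2\delta$, the segment splits into $\lceil2\delta/\gamma\rceil$ changes of size at most $\gamma$. Maintain a $\gamma$-state along them, at constant cost each. Then refine to an $\epsilon$-state in $O(1+\log(\gamma/\epsilon))$ rounds. As $\gamma<\delta$, the stated bound follows. ∎

### B.6 Proof of Corollary 3.7

**(a)** Take $B=A+2I$, $\kappa=3$ and $\Lambda=D-2I$. Then $\ell$ is constant and $\|AV-V\Lambda\|\le\sqrt{18}\,\rho(V)$. Apply Theorem 3.6 starting from $I$, with accuracy a small constant multiple of $\epsilon$. A later change of norm at most $\delta$ has Thompson size at most $\min(\delta,\log3)$.

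**(b)** Aleksandrov and Peller (2010) prove that, for such $f$, self-adjoint $A,\Lambda$, and any $V$,

$$\|f(A)V-Vf(\Lambda)\|\le C_a\|AV-V\Lambda\|^a\|V\|^{1-a}.$$

Use (a) with accuracy $c_a\epsilon^{1/a}$. Then $Vf(\Lambda)V^\top(VV^\top)^{-1}$ is within $\epsilon/2$ of $f(A)$. We may subtract $f(0)$ first, so that $\|f(\Lambda)\|=O(1)$. A Neumann series evaluates the inverse accurately enough in $O(\log(1/\epsilon))$ rounds.

**(c)** Form $A'$ by adding independent uniform variables on $[-\epsilon/2,\epsilon/2]$ to the diagonal of $A$. Minami's estimate states that an interval $\mathcal I$ contains at least two eigenvalues with probability at most $C(n|\mathcal I|/\epsilon)^2$. It holds for any fixed symmetric $A$ (Minami, 1996; Combes et al., 2009). Cover $[-2,2]$ by overlapping intervals of length $2g$. With probability at least $1-\zeta$, all gaps are then at least $g=c'\zeta\epsilon^2/n^2$.

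Apply (a), after rescaling, to obtain $\|A'V-V\Lambda\|\le r$. Keep the columns of length at least $\mu=1/(2\sqrt{m_0n})$, and take $r=c''\epsilon\mu g/\sqrt n$.

Each retained column has residual at most $r/\mu$ after normalization. Its label is within $r/\mu$ of a unique eigenvalue. The normalized column is within $O(r/(\mu g))$ of a corresponding unit eigenvector.

Conversely, let $x$ be a unit eigenvector with eigenvalue $\lambda$. Since $\|x^\top V\|^2\ge0.9$, some column satisfies $|x^\top v_j|\ge\mu$. That column is retained, and $|\lambda-\Lambda_{jj}|\le r/\mu$.

The retained labels therefore form exactly $n$ separated clusters. Choose one normalized column and its label from each. The resulting $Q$ is within $O(c''\epsilon)$ of an orthogonal eigenvector matrix of $A'$. Since $\|A-A'\|\le\epsilon/2$, both claims follow for small $c''$. Finally, $\log(1/r)=O(\log(n/(\epsilon\zeta)))$. ∎

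### B.7 Proof of Proposition 4.1

Write $\omega$ for any quantity bounded by $C'n^{C'}u$, with $C'$ absolute. A perturbation $E$ of a frame or solver iterate satisfies

$$\|E^\pm\|\le2\sqrt\kappa\,\|E\|. \tag{15}$$

**Outside the solver.** The frames and the matrices $\Omega_j$ have norm $O(1)$. Rounding changes singular values by at most $\omega$, and changes $\rho$ by at most $\omega\sqrt\kappa$. Rounding labels obeys the same bound. The computed Jacobi basis is within $\omega$ of an orthogonal one, and its stopping tolerance leaves room for this error. We round $\|W^{(j)}\|_F^2$ upward when defining $p_j$.

**Applying (1).** Normalize $\|R\|_\circ=1$. The matrices $T$, $Y$ and $Y^\pm$ then have norm $O(1/\epsilon)$. Column $j$ of $R$ has length at most $\sqrt{\kappa d_j}$. Entry $(i,j)$ of $V^\top R$ thus has error at most $\omega\sqrt{\kappa d_j}$.

The denominators in (1) have relative error $O(u/\epsilon)$, because their magnitudes are at least a constant times $\epsilon\max(d_i,d_j)$. The computed $T$ therefore solves

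$$DT-w_0TD=V^\top R+E,\qquad \|D^{-1/2}ED^{-1/2}\|\le\omega\sqrt\kappa/\epsilon.$$

This changes (8) by at most $\omega\sqrt\kappa/\epsilon$. Forming $VT$ and adding iterates introduce errors of norm at most $\omega/\epsilon$. By (15), their effect on the residual obeys the same bound.

**Evaluating a residual.** The error $E_1$ in $F^\top Y$ has norm at most $\omega\sqrt\kappa/\epsilon$. Since $\|B^{-1/2}F\|=1$, we have $\|FE_1\|_\circ\le2\|E_1\|$.

Column $j$ of $F^\top Y$ has length $O(\sqrt{d_j}/\epsilon)$. Multiplication by $F$ therefore adds a column error of at most $\omega\sqrt{\kappa d_j}/\epsilon$. So do the formation of $wYD$ and the subtractions. The total error in $\|\cdot\|_\circ$ is at most $\omega\sqrt\kappa/\epsilon$. If $B$ is stored explicitly, the corresponding bound is $\omega\kappa/\epsilon$.

**Correcting the root.** Step (3) has rounding error at most $\omega\|B^\alpha\|$. This adds at most $\omega\kappa^{|\alpha|}\le\omega\sqrt\kappa$ to (14).

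Under the stated conditions on $u$, each error is an arbitrarily small constant fraction of the corresponding tolerance. Each call of Algorithm 1 has only constantly many matrix steps, and the estimates in B.1–B.5 have constant slack. Every call therefore restores the same invariants, so errors do not accumulate across calls. ∎
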